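\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\sB}{\mathbf{s}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\be}{\boldsymbol{\beta}}
\newcommand{\HH}{\mathbf{H}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{asmp}{Assumption}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{\bf Remark}

\begin{document}
\title{Convexity of Leader Influence in Directed Networks through a Sum of Squares}
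\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns the cost incurred by a leader that steers the opinions in a
directed network through a few direct followers. Mai and Abed proved that this
cost has a convex continuous relaxation and is supermodular in the set of
followers. We give a shorter proof of both results, with no added hypothesis.
One substitution turns the quadratic form of the Hessian into an explicit sum
of squares, with one term for each agent and one for each edge. Supermodularity
follows from the formula for the difference of two inverses. The argument is
self-contained and uses no infinite series, walk counting, matrix exponential
or Perron--Frobenius theory. The same sum of squares shows exactly when the
relaxation is strongly convex and gives an explicit parameter.
\end{abstract}

\section{Introduction}

A leader who can address only $K$ agents of a network has to decide which ones
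to address. Mai and Abed \cite{MaiAbed} reduce this decision, with or without a
rival leader, to minimizing $\bb\T Y^{-1}\cc$, where $Y$ is a directed graph
Laplacian plus a diagonal matrix that records the choice. Their main theorem
\cite[Thm.~2]{MaiAbed} says that the cost is convex in the diagonal and bounds
its Hessian. Its discrete companion \cite[Thm.~4]{MaiAbed} says that the cost
is supermodular. This note offers the following:
\begin{itemize}
\item \emph{A one-identity proof of convexity.} The Hessian formula is part of
the theorem and has to be computed in any proof. Once it is written down, a
two-line calculation shows that it is positive semidefinite.
\item \emph{Elementary proofs of all the remaining assertions.} These include
the Hessian bounds and supermodularity. They rest on the positivity of
$Y^{-1}$, which we also prove.
\end{itemize}

Convexity with respect to diagonal entries has a long history in the theory of
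nonnegative matrices and positive systems (see, e.g.,
\cite{Kingman,Cohen,Colaneri,RB,Dhingra}). The usual way around the lack of
symmetry is to expand a matrix function into infinitely many convex pieces. We
work instead with the two linear equations $Y\vv=\cc$ and $Y\T\uu=\bb$.

Section~\ref{secProblem} sets up the problem and reviews earlier proofs.
Section~\ref{secCVX} proves the main theorem, and Section~\ref{secSuper} treats
supermodularity. The Appendix derives the strong convexity estimate, on which
neither theorem depends.

\textit{Notation and terminology:} We keep the symbols of \cite{MaiAbed}. The
product $\diamond$, the absolute value $|\cdot|$ and the relations $\ge$, $>$
act entry by entry, whereas $\succeq$ is the semidefinite order. We write
$\e_k$ for the $k$th unit vector, $\1$ for the all-ones vector,
$\sB_{\mathcal S}$ for the indicator vector of a set $\mathcal S$, $\rho$ for
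the spectral radius, and $\partial_j$ for $\partial/\partial y_j$. A set
function $J$ with values in $\mathbb R\cup\{\infty\}$ is \emph{supermodular} if
\begin{equation}\label{eqSuperDef}
J_{\mathcal S}+J_{\mathcal T\cup\{k\}}\ge J_{\mathcal S\cup\{k\}}+J_{\mathcal T}
\qquad\text{whenever }\mathcal S\subseteq\mathcal T\text{ and }k\notin\mathcal T .
\end{equation}

\section{Problem Formulation and Related Work}\label{secProblem}

\subsection{Network Model and Assumptions}
The agents are the nodes of a directed graph $\mathcal G=(\mathcal V,\mathcal E)$
with $\mathcal V=\{1,\dots,N\}$. At each step, agent $i$ replaces its opinion by
a weighted average. It gives weight $w_{ij}\ge0$ to agent $j$, weight $\beta_i$
to the rival leader and, if it is a direct follower, weight $\alpha_i$ to the
leader. Put
\[
W=[w_{ij}],\qquad L=\diag(W\1)-W,\qquad L_\beta=L+\diag(\be).
\]
The cost also involves two fixed vectors $\bb$ and $\cc$. The following
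hypotheses, taken from \cite{MaiAbed}, are in force throughout.

\begin{asmp}\label{asGraph}
$\mathcal G$ is strongly connected, and for $i\ne j$ we have $w_{ij}>0$ exactly
when $(i,j)\in\mathcal E$.
\end{asmp}
\begin{asmp}\label{asData}
$\bb,\cc,\al\in\mathbb R^N_+\setminus\{\0\}$ and $\be\in\mathbb R^N_+$.
\end{asmp}

The further requirement in \cite{MaiAbed} that some $w_{ii}$ be positive will
not be needed.

\subsection{Influence Optimization and Its Relaxation}
For $\y\in\mathbb R^N_+$ define
\begin{equation}\label{eqf}
Y(\y)=L_\beta+\diag(\y\diamond\al),\qquad f(\y)=\bb\T Y(\y)^{-1}\cc .
\end{equation}
The leader minimizes $J_{\mathcal K}:=f(\sB_{\mathcal K})$ over sets
$\mathcal K\subseteq\mathcal V$ of at most $K$ direct followers. The relaxation
lets $\y$ range over $\Omega=[0,1]^N$. With $\cc=\be\neq\0$, the cost measures
the limiting distance of the opinions from that of the leader. With $\be=\0$ and
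$\cc=|W\boldsymbol\xi_0|$, it bounds the error accumulated from an initial error
$\boldsymbol\xi_0$.

Lemma~\ref{lemPos} below shows that the inverse in \eqref{eqf} exists on
\[
\mathcal D=\{\y\in\mathbb R^N_+ \mid \be+\y\diamond\al\ne\0\}.
\]
This set is convex and contains the interior of $\Omega$. It is also closed
upward: $\y'\ge\y\in\mathcal D$ implies $\y'\in\mathcal D$. If $\be\ne\0$, then
$\mathcal D=\mathbb R^N_+$. At points of $\mathbb R^N_+\setminus\mathcal D$ the
matrix $Y=L$ is singular, and $f=\infty$ by the convention of \cite{MaiAbed}.

\subsection{Comparison to Previous Work}

\subsubsection{Convexity}
The proof in \cite{MaiAbed} shows that $Y^{-1}VY^{-1}VY^{-1}\ge\0$ for every
real diagonal $V$. It multiplies three Neumann series, collects terms of equal
degree, and applies a lemma on weighted walks whose proof is credited there to
Tao. Convexity also follows from the proof of Proposition~5 of Dhingra,
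Colombino and Jovanovi\'c \cite{Dhingra}. They write
$Y^{-1}=\int_0^\infty e^{-tY}\,dt$ and quote the convexity of the entries of
$e^{-tY}$ in the diagonal of $Y$, which is itself a theorem on positive systems
(see \cite{Colaneri,RB}). A third route, which we regard as folklore in the
spirit of \cite{Kingman,Cohen}, expands $Y^{-1}$ about its diagonal and notes
that each walk contributes a log-convex term. All three routes need a spectral
estimate to justify an infinite expansion, and then an argument about its terms.

Boyd \emph{et al.} \cite[Thm.~4.3]{Boyd} obtain the gradient, the Hessian and
strict concavity for a related maximization problem with pinned agents and
uniform preferences. There too, concavity is argued separately after the
Hessian has been found.

\subsubsection{Supermodularity}
The proof in \cite{MaiAbed} combines repeated Woodbury updates, the inequality
$P_{ji}P_{ik}\le P_{jk}P_{ii}$ for inverse M-matrices $P$, and a composition
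lemma. Related steady-state objectives are handled by hitting probabilities in
\cite{Yi,Boyd}. For undirected graphs, \cite{Mackin,Li} differentiate the
inverse along a path and use its positivity. Section~\ref{secSuper} is a
finite-difference form of this last idea, and we claim no novelty for the idea
itself.

\subsubsection{Contribution of this note}
Our tools are classical. Lemma~\ref{lemPos} is the discrete minimum principle.
Scaling an M-matrix by a positive left vector and a positive right vector is
the standard way to construct a diagonal Lyapunov function
\cite[Ch.~6]{BP}, \cite{Rantzer}, and the resulting sum of squares is the
familiar Dirichlet form of a nonreversible Markov chain. For the Perron root,
second derivatives in the diagonal entries were studied through M-matrices in
\cite{DN}. What we add is the observation that the two vectors appearing in
$\nabla f$ give exactly the scaling that the Hessian of $f$ requires. This
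removes the spectral estimate, the expansion and the analysis of its terms. We
have not seen the theorem proved in this way. None of the works cited above is
invoked in the proofs below.

\section{Convexity of the Relaxation}\label{secCVX}

\subsection{Positivity of the Inverse}

\begin{lem}\label{lemPos}\emph{(Minimum principle)}
For $\y\in\mathcal D$, the inverse $P(\y):=Y(\y)^{-1}$ exists and has positive
entries. If $\y'\ge\y$, then
\begin{equation}\label{eqRes}
P(\y)-P(\y')=P(\y)\,\diag\big((\y'-\y)\diamond\al\big)\,P(\y')\ \ge\ \0 .
\end{equation}
\end{lem}
\begin{proof}
Let $\kappa_i=\beta_i+\alpha_iy_i\ge0$. Suppose that $Y\x\ge\0$ and
$m:=\min_ix_i\le0$. At a node $i$ with $x_i=m$,
\[
0\le[Y\x]_i=\kappa_i m+\sum_j w_{ij}(m-x_j).
\]
No term on the right is positive, so all of them vanish. Thus $x_j=m$ for every
edge $(i,j)$, and strong connectivity gives $\x=m\1$. Then $\kappa_im=0$ for all
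$i$, so $m=0$. We have shown that $Y\x\ge\0$ forces $\x=\0$ or $\x>\0$.

If $Y\x=\0$, this applies to both $\x$ and $-\x$, so $\x=\0$ and $Y$ is
invertible. Applied to the columns of $Y^{-1}$, it gives $P(\y)>\0$. Finally,
\eqref{eqRes} is the identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$.
\end{proof}

Consequently, the vectors
\[
\uu=P\T\bb,\qquad \vv=P\cc
\]
are positive on $\mathcal D$, and $P$, $\uu$, $\vv$ are all nonincreasing in
$\y$.

\subsection{The Hessian as a Sum of Squares}
The next statement is \cite[Thm.~2]{MaiAbed}, with the cube $\Omega$ enlarged
to the whole orthant.

\begin{thm}\label{thmMain}\emph{(Properties of $f$)}
\begin{itemize}
\item[(i)] $f$ is positive and nonincreasing on $\mathbb R^N_+$. On
$\mathcal D$ it decreases strictly in each $y_i$ with $\alpha_i>0$.
\item[(ii)] $f$ is smooth on $\mathcal D$, with gradient
$\nabla f=-\uu\diamond\al\diamond\vv$ and Hessian
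\begin{equation}\label{eqHess}
\HH=H+H\T\ge\0,\qquad H=\diag(\al\diamond\uu)\,Y^{-1}\,\diag(\al\diamond\vv).
\end{equation}
\item[(iii)] $\HH(\y)\succeq0$ on $\mathcal D$, and $f$ is convex on
$\mathbb R^N_+$.
\item[(iv)] $\HH(\y)\preceq L_fI$ on $\mathcal D$, where
$L_f:=\rho(\HH(\0))\le N\max_{ij}[\HH(\0)]_{ij}$.
\end{itemize}
\end{thm}

As in \cite{MaiAbed}, the bounds in (iv) are read as $\infty$ when $\be=\0$.

\begin{proof}
(i) On $\mathcal D$ we have $f=\bb\T\vv>0$, and \eqref{eqRes} gives
\[
f(\y)-f(\y')=\sum_i\alpha_i(y_i'-y_i)\,u_i(\y)\,v_i(\y')\qquad(\y'\ge\y).
\]
Outside $\mathcal D$ we have $f(\y)=\infty$, and there is nothing to check.

(ii) The entries of $P$ are rational functions of $\y$ whose denominator
$\det Y$ does not vanish on $\mathcal D$, so they are smooth there.
Differentiating $YP=I$ gives $\partial_jP=-\alpha_jP\e_j\e_j\T P$. Hence
\[
\partial_jf=-\alpha_ju_jv_j,\qquad
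\partial_jv_i=-\alpha_jP_{ij}v_j,\qquad
\partial_ju_i=-\alpha_ju_jP_{ji},
\]
and so
$\partial_j\partial_if=\alpha_i\alpha_j(u_iP_{ij}v_j+u_jP_{ji}v_i)=H_{ij}+H_{ji}\ge0$.

(iii) Given $\h\in\mathbb R^N$, set
\begin{equation}\label{eqSub}
\z=Y^{-1}(\al\diamond\vv\diamond\h),\qquad r_i=z_i/v_i .
\end{equation}
Then $[H\h]_i=\alpha_iu_iz_i$ and $\alpha_ih_iz_i=r_i[Y\z]_i$, so
\[
\h\T\HH\h=2\sum_iu_i\alpha_ih_iz_i=2\sum_iu_ir_i[Y\z]_i
=\sum_{i,j}u_iY_{ij}v_j\cdot2r_ir_j .
\]
Insert $2r_ir_j=r_i^2+r_j^2-(r_i-r_j)^2$. Since $\sum_jY_{ij}v_j=c_i$,
$\sum_iu_iY_{ij}=b_j$, and $Y_{ij}=-w_{ij}$ for $i\ne j$, we obtain
\begin{equation}\label{eqSOS}
\boxed{\ \h\T\HH\h=\sum_i(u_ic_i+b_iv_i)\,r_i^2
+\sum_{i\ne j}u_iw_{ij}v_j\,(r_i-r_j)^2\ \ge\ 0.\ }
\end{equation}
Thus $f$ is convex on the convex set $\mathcal D$, and it remains convex when
extended by $\infty$.

(iv) Let $\be\ne\0$, so that $\0\in\mathcal D$. Each factor of $H$ in
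\eqref{eqHess} is nonnegative and nonincreasing in $\y$. Therefore
$\0\le\HH(\y)\le\HH(\0)$, and
\[
\h\T\HH(\y)\h\le|\h|\T\HH(\0)|\h|\le L_f\|\h\|_2^2 ,
\]
where the last step holds because $\HH(\0)$ is symmetric. By (iii) the
eigenvalues of $\HH(\0)$ are nonnegative, so
$L_f\le\tr\,\HH(\0)\le N\max_{ij}[\HH(\0)]_{ij}$.
\end{proof}

\begin{rem}(\emph{On the substitution})
The derivative of $\vv$ in the direction $\h$ is $-\z$, so $r_i$ is the relative
rate at which $v_i$ falls. In these variables, \eqref{eqSOS} is the quadratic
form of a nonnegative diagonal matrix plus the Laplacian of an
\emph{undirected} graph with weights $u_iw_{ij}v_j+u_jw_{ji}v_i$. This explains
why $W$ need not be symmetric and why $\bb$ need not equal $\cc$.
\end{rem}

In \cite[Cor.~3]{MaiAbed}, strong convexity is conditional on the smallest
eigenvalue of $\HH$ being bounded away from zero on $\Omega$. Identity
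\eqref{eqSOS} decides when this happens. The proof is in the Appendix.

\begin{cor}\label{corStrong}\emph{(Strong convexity)}
On $\mathcal D$,
\begin{equation}\label{eqLower}
\HH\ \succeq\ \diag(d_1,\dots,d_N)+\frac{\nabla f\,\nabla f\T}{f},
\qquad d_i:=\frac{\alpha_i^2u_iv_i}{Y_{ii}} .
\end{equation}
In particular, $\log f$ is convex on $\mathcal D$. Moreover, $f$ is strongly
convex on $\Omega\cap\mathcal D$ if and only if $\al>\0$, in which case
$\min_id_i(\1)$ is a valid parameter.
\end{cor}

\section{Supermodularity}\label{secSuper}

The discrete result needs only Lemma~\ref{lemPos}. Write
$P_{\mathcal S}=P(\sB_{\mathcal S})$. The following covers both
\cite[Lem.~3]{MaiAbed} and \cite[Thm.~4]{MaiAbed}.

\begin{thm}\label{thmSuper}
If $\mathcal S\subseteq\mathcal T\subseteq\mathcal V$,
$k\in\mathcal V\setminus\mathcal T$ and $\sB_{\mathcal S}\in\mathcal D$, then
\begin{equation}\label{eqMat}
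P_{\mathcal S}-P_{\mathcal S\cup\{k\}}\ \ge\
P_{\mathcal T}-P_{\mathcal T\cup\{k\}}\ \ge\ \0 .
\end{equation}
The cost $J_{\mathcal K}$ is nonincreasing and supermodular on all subsets of
$\mathcal V$.
\end{thm}
\begin{proof}
By \eqref{eqRes}, and because $P$ is positive and nonincreasing,
\[
P_{\mathcal S}-P_{\mathcal S\cup\{k\}}
=\alpha_kP_{\mathcal S}\e_k\e_k\T P_{\mathcal S\cup\{k\}}
\ \ge\ \alpha_kP_{\mathcal T}\e_k\e_k\T P_{\mathcal T\cup\{k\}}
=P_{\mathcal T}-P_{\mathcal T\cup\{k\}}\ \ge\ \0 .
\]
Multiplying by $\bb\T$ on the left and by $\cc$ on the right gives
\eqref{eqSuperDef}. If $\sB_{\mathcal S}\notin\mathcal D$, then
$J_{\mathcal S}=\infty$ and \eqref{eqSuperDef} is trivial. Monotonicity is
Theorem~\ref{thmMain}(i).
\end{proof}

\appendix[Proof of Corollary~\ref{corStrong}]

Keep the notation \eqref{eqSub}, and note that $Y_{ii}>0$ because
$Y_{ii}P_{ii}=1+\sum_{j\ne i}w_{ij}P_{ji}$. Row $i$ of $Y\vv=\cc$ reads
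$Y_{ii}v_i=c_i+\sum_{j\ne i}w_{ij}v_j$. Therefore
\[
\alpha_iv_ih_i=[Y\z]_i=c_ir_i+\sum_{j\ne i}w_{ij}v_j(r_i-r_j),
\]
and the Cauchy--Schwarz inequality gives
\[
(\alpha_iv_ih_i)^2\le Y_{ii}v_i\Big(c_ir_i^2+\sum_{j\ne i}w_{ij}v_j(r_i-r_j)^2\Big).
\]
Multiplying by $u_i/(Y_{ii}v_i)$ and summing over $i$, we get
\begin{equation}\label{eqCSa}
\sum_id_ih_i^2\le\sum_iu_ic_ir_i^2+\sum_{i\ne j}u_iw_{ij}v_j(r_i-r_j)^2 .
\end{equation}
Next, $-\nabla f\T\h=\uu\T Y\z=\bb\T\z=\sum_ib_iv_ir_i$ and $f=\sum_ib_iv_i$. A
second use of Cauchy--Schwarz gives
\begin{equation}\label{eqCSb}
(\nabla f\T\h)^2/f\le\sum_ib_iv_ir_i^2 .
\end{equation}
By \eqref{eqSOS}, the right sides of \eqref{eqCSa} and \eqref{eqCSb} add up to
$\h\T\HH\h$. This proves \eqref{eqLower}, and hence
$\nabla^2\log f=(\HH-\nabla f\,\nabla f\T/f)/f\succeq0$.

As $\y$ grows, $u_i$ and $v_i$ do not increase and $Y_{ii}$ does not decrease.
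So $d_i(\y)\ge d_i(\1)$ on $\Omega\cap\mathcal D$, and $d_i(\1)>0$ when
$\alpha_i>0$. This gives strong convexity for $\al>\0$. If some $\alpha_i=0$,
then $f$ does not depend on $y_i$ and is not strongly convex.\hfill$\square$

\end{document}
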